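# Data-Driven Predictive Control of Stable Linear Systems with Constraint Guarantees and without Prior Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a data-driven predictive controller that steers an unknown stable linear system from rest to a setpoint and satisfies hard input and output constraints at all times. It needs no prior data, no given backup controller, and no bound on the time constants. It knows only an upper bound $n$ on the order, a bound on the first $n+1$ Markov parameters, and a bound on the measurement noise. For convex constraint sets lying between the balls of radii $1$ and $R$, we prove constraint satisfaction at every noise level up to $(9nR)^{-24(n+1)}$. The closed loop converges to the setpoint if its distance from the constraint boundary exceeds an explicit multiple of the noise level. Conversely, for $n\ge8$ there are such constraint sets for which no deterministic controller gives both guarantees above the level $(nR)^{-n/4}$, even with offline data. Hence $\Theta(n\log(nR))$ bits of worst-case sensor accuracy are necessary and sufficient. For zero-mean sub-Gaussian noise of any known size, both guarantees hold with arbitrarily high probability. If unstable poles are admitted, a deterministic controller that is safe under bounded noise can never apply a nonzero input.

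## I. Introduction

Data-driven model predictive control (MPC) predicts with Hankel matrices of measured trajectories in place of a model [2], [3]. Berberich, Köhler, Müller, and Allgöwer [1] gave its first closed-loop analysis. From a persistently exciting trajectory and an upper bound on the system order, they obtain practical stability for sufficiently small output noise. Their analysis of the noisy case has no output constraints, and they leave open how to verify that the noise is small enough. Constraint satisfaction was later addressed in [4]–[6]. These results start from informative data, and the noise they tolerate depends on the plant or on the data. However, the data come from an experiment on the same plant, and the theory does not protect the constraints during this experiment.

Other approaches to safe learning replace the data by prior knowledge. Examples are a set of finite impulse response models [7], an uncertain model with a safe terminal set [8], continuity bounds on the peak response [9], and a minimum-phase structure [10]. Input design without informative initial data, with probabilistic safety guarantees, is studied in [11]. To our knowledge, no existing result guarantees output constraints uniformly over stable plants of a given order with arbitrary time constants.

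In this paper, we ask whether the order bound used in [1] can itself guarantee safety. The difficulty is that a stable plant can behave like a chain of $n$ integrators for an arbitrarily long time. Its response may stay below the noise throughout any waiting period. Once the response is visible, switching off the input does not stop it. Our results, for plants starting at rest with a bound on their first Markov parameters, are as follows.

- If the noise is below an explicit level that does not depend on the plant, a scheme based on convex optimization is safe for all plants with poles in the closed unit disc. For asymptotically stable plants, it reaches every setpoint that has a sufficient constraint margin (Theorem 1).
- For zero-mean sub-Gaussian noise, the same holds with high probability at any known noise size (Theorem 2).
- For bounded noise and deterministic controllers, the admissible level is optimal in the worst case up to a constant factor in the exponent. Even one nonzero input can require accuracy exponential in $n$, and unstable poles make any nonzero input unsafe (Theorem 3).

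The main idea is to regard the entire past as an impulse experiment on a lifted system. The scalar input of this system is the amplitude at which the past is replayed. Whatever the past has excited can be cancelled by such replays, so no controllability or excitation constant appears.

Several ingredients are borrowed. Cancelling modes by delayed copies of a command is the principle of input shaping [12]. The slack variable and the terminal equality constraint follow [1], the use of overlapping prediction segments follows [13], and the stored backup plan follows [8]. Lemmas 1 and 2 are elementary relatives of Turán's power sum estimates [14] and of results on polynomials with bounded coefficients [15]. The estimator in Section IV-D adapts [16]. Exponential lower bounds for unconstrained black-box control appear in [17].

Our results concern what is possible. The constants are very conservative and the transients are long, so the scheme is not intended for direct implementation.

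Section II contains the setting and two lemmas. Section III develops the recovery MPC, and Section IV the complete scheme. Lower bounds are proven in Section V, and Section VI concludes the paper.

## II. Preliminaries

Time intervals contain integers only. Sequences are zero at negative times, $z_{[a,b]}$ is a stacked window, and $H_k(z)$ is the Hankel matrix whose columns are the windows of length $k$. We identify a sequence with its power series $\sum_jz_j\zeta^j$ and write $*$ for convolution.

We fix any norm $\|\cdot\|$ on $\mathbb R^{m+p}$, with unit ball $\mathbb B$. The norm of a window is the largest norm of its samples. The unknown plant is

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad x_0=0. \tag{1}$$

Its Markov parameters are $G_0=D$ and $G_k=CA^{k-1}B$. We call $w=(u,y)$ a *trajectory* if it satisfies (1). Linear combinations of delayed trajectories are trajectories. The controller knows its own inputs and, after choosing $u_t$, measures $\tilde w_t=w_t+(0,\varepsilon_t)$.

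**Assumption 1.** The order of (1) is at most $n\geq1$, the spectral radius satisfies $\rho(A)\le1$, and $\|(0,G_ku)\|\le\Gamma\|(u,0)\|$ for all $u$ and $k\in[0,n]$. The numbers $n$ and $\Gamma>0$ are known.

Minimality is not required, so we take $A\in\mathbb R^{n\times n}$. The bound $\Gamma$ may be arbitrarily rough and will not affect the admissible noise level. Some such bound is needed, since otherwise the first nonzero input is unsafe for a static plant of large gain.

**Assumption 2.** The constraints are $w_t\in\mathbb W$, where $\mathbb W$ is closed and convex and $\mathbb B\subseteq\mathbb W\subseteq R\,\mathbb B$ for an integer $R\ge1$.

For a symmetric convex body $\mathbb W$, one can choose $\mathbb B=\mathbb W$ and $R=1$. We use the constants

$$L=2^{11}n^4R^2+2n,\qquad K=16R(n+2),\qquad \kappa=(9nR)^{4n+4},$$

which satisfy

$$(2L+2)^{n+1}\le\kappa,\qquad 6(n+1)(n+2)K\le L. \tag{2}$$

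**Assumption 3.** For a known $\bar\varepsilon\in(0,\kappa^{-6}]$, it holds that $\|(0,\varepsilon_t)\|\le\bar\varepsilon$ for all $t$.

Our analysis uses the measurements only through two properties.

- **(E1)** If the input is constant on $[q/2,T)$, where $q<T\le(2n+1)q$, then at time $T$ estimates with $\|\hat w_s-w_s\|\le\bar\varepsilon$ are available for $s\in[q,T)$.
- **(E2)** For every interval $I\subseteq[0,T)$, it holds that $\|\sum_{s\in I}(\tilde w_s-w_s)\|\le\bar\varepsilon T$.

Under Assumption 3, both hold with $\hat w=\tilde w$.

**Definition 1.** A real polynomial $a(\zeta)=\prod_{i=1}^r(1-\lambda_i\zeta)$ with all $|\lambda_i|\le1$ is *admissible of order $r$*. A sequence $(z_j)_{j\ge0}$ is *$r$-recurrent* if $(a*z)_j=0$ for all $j\ge r$, for some such $a$.

Cut a trajectory into blocks of length $q$, starting at a time from which the input is zero. By the Cayley–Hamilton theorem, the blocks are $n$-recurrent with $a(\zeta)=\det(I-\zeta A^q)$. If the input is constant instead of zero, they are $(n+1)$-recurrent with the polynomial $(1-\zeta)a(\zeta)$, also after subtracting a constant. The following bounds therefore apply at every time scale $q$.

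**Lemma 1.** *Let $a$ be admissible of order $r$, and let $z$ be a sequence in a normed space. Then*

$$\|z_j\|\le(j+1)^r\max_{i\le j}\|(a*z)_i\|.$$

*If $z$ is $r$-recurrent, then $z_j$ is a linear combination of $z_0,\dots,z_{r-1}$ whose coefficients have absolute sum at most $(2j+2)^r$.*

*Proof.* The series $1/a$ is a product of $r$ geometric series, so its first $j+1$ coefficients have absolute sum at most $(j+1)^r$. The first claim follows from $z=(1/a)*(a*z)$. In the recurrent case, only the first $r$ terms of $a*z$ can be nonzero. Each is a combination of $z_0,\dots,z_{r-1}$ with coefficients of absolute sum at most $2^r$. ∎

**Lemma 2.** *Every admissible $a$ of order $n$ divides a real polynomial*

$$\beta(\zeta)=1+\sum_{j=2n+1}^{L-2n}\beta_j\zeta^j\qquad\text{with}\qquad|\beta_j|\le\frac1{2R}\quad(j\ge1).$$

*Proof.* Let $S=512n^2R^2$, $\mu=1-1/S$, and $\psi_0(\zeta)=(1-\mu)/(1-\mu\zeta)$. For $|\zeta|\le1$,

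$$|1-\mu\zeta|^2-\mu^2|1-\zeta|^2=(1-\mu)(1+\mu-2\mu\operatorname{Re}\zeta)\ge0,$$

and hence $|1-\psi_0(\zeta)|\le1$.

The coefficients of $\psi_0$ form a probability distribution. Its mass outside $[2n+1,4nS]$ is at most $(2n+1)/S+e^{-4n}\le1/(2n)$. Delete this mass and renormalize to obtain a polynomial $\psi$ with $\psi(1)=1$. This changes the coefficients by at most $1/n$ in $\ell_1$, so $|1-\psi|\le1+1/n$ on the closed unit disc. The coefficients of $\psi$ are at most $2/S$, so their $\ell_2$-norm is at most $\sqrt{2/S}$.

Set $\beta(\zeta)=\prod_{i=1}^n(1-\psi(\lambda_i\zeta))$. This polynomial is real and divisible by $a$. It has no terms of degrees $1,\dots,2n$, and its degree is at most $4n^2S=L-2n$. Moreover,

$$1-\beta(\zeta)=\sum_{i=1}^n\psi(\lambda_i\zeta)\prod_{l<i}\bigl(1-\psi(\lambda_l\zeta)\bigr). \tag{3}$$

Each product in (3) is bounded by $e$ on the unit circle. By Parseval's identity, the coefficients of $1-\beta$ have $\ell_2$-norm at most $ne\sqrt{2/S}\le1/(2R)$. ∎

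## III. Data-driven recovery MPC

In this section, we show how to bring the plant back close to rest using only its own history. Section III-A states the scheme and Section III-B its guarantees.

### A. Recovery MPC scheme

**Definition 2.** A trajectory $w$ is *recoverable at* an even time $q>0$ if

- its input is zero from time $q/2$ on,
- $w_s\in\mathbb W$ for $s<q$, and
- $\|w_s\|\le1/\kappa$ for $q\le s<(n+1)q$.

Such a trajectory may still violate the constraints later. Let $W_j=w_{[jq,(j+1)q-1]}$, and set $V_j=W_j$ for $j\ge1$ and $V_j=0$ for $j\le0$. If the input $\beta_ju_{[0,q-1]}$ is applied in block $j$, where $\beta_0=1$, then block $j$ of the resulting trajectory is

$$\beta_jW_0+(\beta*V)_j. \tag{4}$$

Thus, $V$ is the impulse response of a system with the scalar input $\beta$. We define data for this system on $[-n,2n]$. Let $\beta^d$ be the unit impulse at $j=0$. Let $V_j^d$ be the estimate of $V_j$ from (E1) for $j\in[1,2n]$, and zero for $j\le0$. We consider the convex problem

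$$\min_{\beta,\bar V,\alpha,\sigma}\ \sum_{j=0}^L\beta_j^2 \tag{5}$$

subject to

$$\begin{bmatrix}\beta_{[j-n,j]}\\ \bar V_{[j-n,j]}+\sigma(j)\end{bmatrix}=\begin{bmatrix}H_{n+1}(\beta^d)\\ H_{n+1}(V^d)\end{bmatrix}\alpha(j),\qquad j\in[0,L], \tag{5a}$$

$$\|\alpha(j)\|_1\le\kappa,\qquad\|\sigma(j)\|\le\kappa\bar\varepsilon,\qquad j\in[0,L], \tag{5b}$$

$$\beta_{[-n,2n]}=\beta^d,\qquad\bar V_{[-n,-1]}=0,\qquad|\beta_j|\le\tfrac1{2R}\quad(j\ge1), \tag{5c}$$

$$\beta_{[L-n+1,L]}=0,\qquad\bar V_{[L-n+1,L]}=0. \tag{5d}$$

**Algorithm 1. Recovery MPC Scheme**

1. From time $q$, apply zero input until time $(2n+1)q$.
2. Solve (5).
3. For $j\in[2n+1,L]$, apply $\beta_ju_{[0,q-1]}$ in block $j$.

### B. Closed-loop guarantees

**Proposition 1.** *Suppose Assumptions 1–3 hold, and the plant follows, up to time $q$, a trajectory that is recoverable at $q$. Let $t=(L+1)q$. Then*

(i) *Problem (5) is feasible;*

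(ii) *under Algorithm 1, $w_s\in\mathbb W$ for all $s<t$;*

(iii) *if zero input is applied from time $t$ on, then $\|w_s\|\le\kappa^4\bar\varepsilon$ for $t\le s<(L+1)t$.*

*Proof.* Let $a(\zeta)=\det(I-\zeta A^q)$ and $b=a*V$. Then $b_j=0$ for $j\notin[1,n]$.

**(i). Feasibility.** Take $\beta$ from Lemma 2 and set $\bar V=\beta*V=(\beta/a)*b$. This polynomial has degree at most $L-n$, so (5c) and (5d) hold.

Let $\Omega_c$ be the window $[c-n,c]$ of the exact pair consisting of the unit impulse and $V$. The window $[j-n,j]$ of $(\beta,\bar V)$ equals $\sum_{k=0}^j\beta_k\Omega_{j-k}$. The sequence $\Omega_{n+1},\Omega_{n+2},\dots$ is $n$-recurrent. By Lemma 1, the sum can be written as $\sum_{c=0}^{2n}\alpha_c(j)\Omega_c$ with

$$\|\alpha(j)\|_1\le(L+1)(2L+2)^n\le\kappa.$$

The columns in (5a) differ from $\Omega_0,\dots,\Omega_{2n}$ only in their lower part, and by at most $\bar\varepsilon$. Hence a slack satisfying (5b) yields (5a).

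**(ii). Constraint satisfaction.** Recoverability and Lemma 1 give $\|W_0\|\le R$ and $\|V_j\|\le(2L+2)^n/\kappa$ for $j\le L$. For $j\in[1,L]$, the block (4) therefore has norm at most

$$\tfrac12+L(2L+2)^n/\kappa\le1.$$

Since $\mathbb B\subseteq\mathbb W$, the constraints hold.

**(iii). Terminal bound.** Every exact window $\Omega_c$ satisfies the linear relation

$$\sum_{i=0}^na_iV_{c-i}=\sum_{i=0}^nb_i\beta^d_{c-i},\qquad c\in[0,2n].$$

By (5a) and (5b), each planned window is within $2\kappa\bar\varepsilon$ of a combination of exact windows with the same $\beta$-part. Thus, every feasible point satisfies

$$\|(a*\bar V-b*\beta)_j\|\le2^{n+1}\kappa\bar\varepsilon,\qquad j\in[0,L].$$

Since $b*\beta=a*(\beta*V)$, Lemma 1 implies

$$\|\bar V_j-(\beta*V)_j\|\le2(2L+2)^n\kappa\bar\varepsilon\le\kappa^2\bar\varepsilon.$$

By (4) and (5d), the actual blocks $L-n+1,\dots,L$ have zero input and norm at most $\kappa^2\bar\varepsilon$. Under zero input, they start an $n$-recurrent sequence. Over fewer than $(L+1)^2$ blocks, Lemma 1 bounds its growth by $(2(L+1)^2)^n\le\kappa^2$. ∎

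Proposition 1 does not say that the state is small. The remaining response may grow again, but only after a time that is long compared with the whole history. It can then be treated by another recovery with a larger block length.

## IV. Safe data-driven predictive control

In this section, we combine the recovery MPC with a rule for approaching a desired constant input $u^s$. Section IV-A contains the scheme and Section IV-B a prediction error bound. The main result is proven in Section IV-C and extended to random noise in Section IV-D.

### A. Predictive control scheme

For $T\ge1$, define the delayed average

$$(P_Tz)_s=\frac1T\sum_{j=T}^{2T-1}z_{s-j}.$$

The operator $1+cP_T$ maps trajectories to trajectories and changes nothing before time $T$. If $z$ equals $z_\infty$ from time $T$ on, then $(1+cP_T)z$ equals $(1+c)z_\infty$ from time $3T$ on. Hence $c=1$ doubles the operating point, $c=0$ holds it, and $c=-1$ returns it to zero.

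The scheme makes decisions at checkpoints $T$. At a checkpoint, let $q=T/(n+2)$ and $\bar w=\hat w_{T-1}$. Extend the measured record by

$$z_s=\tilde w_s\quad(s<T),\qquad z_s=\bar w\quad(s\ge T).$$

For $c\in\{0,1\}$, the plan is to hold or double now and to return at the next checkpoint $KT$. It is described by

$$F=(1-P_{KT})(1+cP_T).$$

The plan is accepted if

$$\|\hat w_s-\bar w\|\le3\bar\varepsilon,\qquad s\in[q,T), \tag{6a}$$

$$(Fz)_s+17\kappa\bar\varepsilon\,\mathbb B\subseteq\mathbb W,\qquad s\in[T,6KT). \tag{6b}$$

**Algorithm 2. Safe Data-Driven Predictive Control Scheme**

Choose an integer $t_0\ge1$, apply zero input before $t_0$, and set $t=t_0$.

1. *Start an attempt.* Set $T_i=K^{i+1}t$. Let $J$ be the least integer with
$$2^J\ge\max\left\{t,\ (1+\Gamma)\bigl(2(L+1)t\bigr)^{n+1}\|(u^s,0)\|/\bar\varepsilon\right\}.$$
Let $v^0$ be the past input, continued by $2^{-J}u^s$ from time $t$ on. Let the backup $v^b$ equal $v^0$ before $T_0$ and zero from $T_0$ on. Set $q^b=2T_0$ and $i=0$.
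2. Apply $v^i$ until the checkpoint $T=T_i$. Set $c=1$ if $i<J$, and $c=0$ otherwise.
3. If (6a) and (6b) hold, set
$$v^{i+1}=(1+cP_T)v^i,\qquad v^b=Fv^i,\qquad q^b=6KT.$$
Increase $i$ by one and go to 2).
4. Otherwise, apply $v^b$ until time $q^b$ and run Algorithm 1 with block length $q^b$. Set $t=(L+1)q^b$ and go to 1).

The backup always agrees with the applied input up to the next checkpoint. By induction, $v^i$ is constant from time $3T_i/K\le q/2$ on, so (E1) applies at every checkpoint.

### B. Prediction error bound

Let $\omega$ be the trajectory generated by $v^i$. It is the actual trajectory before $T=T_i$, continued with constant input.

**Lemma 3.** *Suppose (E2) holds and $\|\omega_s-\bar w\|\le\theta$ for $T\le s<T'$, where $T'\le\infty$. Then*

$$\|(Fz-F\omega)_s\|\le4\theta+3\bar\varepsilon,\qquad T\le s<T'.$$

*Proof.* We expand

$$F=1+cP_T-P_{KT}-cP_{KT}P_T. \tag{7}$$

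Write $z-\omega=e'+e''$, where $e'$ is supported before $T$ and $e''$ from $T$ on. Each term in (7) is causal with gain at most one, so $e''$ contributes at most $4\theta$. By (E2), the sequences $P_Te'$ and $P_{KT}e'$ are bounded by $\bar\varepsilon$, and hence so is $P_{KT}P_Te'$. Finally, $e'_s=0$ for $s\ge T$. ∎

### C. Constraint satisfaction and convergence

For $\rho(A)<1$, let $w^s=(u^s,y^s)$ be the equilibrium with input $u^s$. The controller need not know $y^s$, or whether $w^s$ satisfies the constraints.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Then, for any $u^s$, Algorithm 2 has the following properties.*

(i) *Every instance of Problem (5) that it encounters is feasible.*

(ii) *The closed loop satisfies $w_t\in\mathbb W$ for all $t\ge0$.*

(iii) *If $\rho(A)<1$ and $w^s+18\kappa\bar\varepsilon\,\mathbb B\subseteq\mathbb W$, then $u_t=u^s$ after a finite time, and $y_t\to y^s$ exponentially from then on.*

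*Proof.* **(i), (ii). Recursive feasibility and constraint satisfaction.** We show by induction that the trajectory generated by the stored input $v^b$ is always recoverable at $q^b$.

Consider first Step 1. The constraints have held before time $t$, and the zero-input continuation is bounded by $\kappa^4\bar\varepsilon$ on $[t,(L+1)t)$. This is trivial for the first attempt and follows from Proposition 1 for later ones.

The sequence $G_1,G_2,\dots$ is $n$-recurrent. Lemma 1 gives $\|(0,G_ku^s)\|\le(2k)^n\Gamma\|(u^s,0)\|$ for $k\ge1$. By the choice of $J$, the trajectory generated by a step of size $2^{-J}u^s$ is therefore bounded by $\bar\varepsilon$ for $(L+1)t$ steps. The backup adds the difference of two such steps to the zero-input continuation. Its trajectory is thus bounded by $(\kappa^4+2)\bar\varepsilon\le1/\kappa$ on $[t,(L+1)t)$. Since $(n+1)q^b\le(L+1)t$ by (2), it is recoverable at $q^b$.

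Consider next Step 3. By (6a) and (E1), the sequence $\omega-\bar w$ is bounded by $4\bar\varepsilon$ on the $n+1$ blocks of length $q$ that make up $[q,T)$. These blocks start an $(n+1)$-recurrent sequence. Lemma 1 and (2) yield

$$\|\omega_s-\bar w\|\le4\kappa\bar\varepsilon,\qquad q\le s<6(n+1)KT.$$

By Lemma 3, the new backup trajectory $F\omega$ is within $17\kappa\bar\varepsilon$ of $Fz$ on $[T,(n+1)q^b)$. Condition (6b) then gives $(F\omega)_s\in\mathbb W$ for $T\le s<q^b$. Before $T$, it agrees with the previous backup trajectory.

Both $Fv^i$ and $Fz$ vanish from time $3KT=q^b/2$ on. Hence $\|(F\omega)_s\|\le17\kappa\bar\varepsilon\le1/\kappa$ on $[q^b,(n+1)q^b)$, and $F\omega$ is recoverable at $q^b$.

At every time from $t_0$ on, the plant either follows a stored backup before its time $q^b$ or runs Algorithm 1 after it. Proposition 1 now proves (i) and (ii).

**(iii). Convergence.** If an attempt never fails, its input equals $u^s$ from time $T_J$ on. It therefore suffices to show that an attempt with a sufficiently large starting time $t$ never fails. Below, $o(1)$ tends to zero as $t\to\infty$, uniformly in $i$, in time, in the noise, and in the earlier attempts. It may depend on the plant.

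**(iii.i) Verification of (6a).** The input $v^i$ is uniformly bounded by (ii). It is constant from $q/2$ on, and $q/2\ge t$. Since $\rho(A)<1$, the trajectory $\omega$ is within $o(1)$ of its limit from time $q$ on. The left-hand side of (6a) is thus at most $2\bar\varepsilon+o(1)$. Moreover, Lemma 3 gives

$$\|(Fz-F\omega)_s\|\le7\bar\varepsilon+o(1),\qquad s\ge T. \tag{8}$$

**(iii.ii) Effect of earlier attempts.** Write $v^i=h^i+g^iu^s$. Here $h^0$ is the input before $t$ followed by zeros, and $g^0$ is the scalar step of size $2^{-J}$ at $t$. Both are updated by the operators $1+cP_T$ in Step 3.

Let $\omega^h$ be the trajectory generated by $h^i$. Each update at most doubles the sum of its norms, so for large $t$

$$\sum_s\|\omega^h_s\|\le2^i\bigl(Rt+O(1)\bigr)\le2^{i+1}Rt.$$

Since $0\le g^i\le1$, the input $h^i$ is uniformly bounded. It vanishes from $q/2$ on, so $\omega_s^h=o(1)$ for $s\ge T$. Using (7),

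$$\|(F\omega^h)_s\|\le\frac{3\cdot2^{i+1}Rt}{K^{i+1}t}+o(1)\le2^{-i-3}+o(1),\qquad s\ge T. \tag{9}$$

**(iii.iii) Verification of (6b).** The sequence $g^i$ is nonnegative, bounded by $\min\{1,2^{i-J}\}$, and equal to this bound from $q/2$ on. Consequently, $g=Fg^i$ satisfies

$$0\le g_s\le\min\{1,2^{i+1-J}\}.$$

Its increments are at most $\max\{2^{-J},1/T_0\}\le1/t$ in absolute value, because each averaging ramp starts after the previous one has ended. Since $\sum_kk\|G_k\|<\infty$, the input $gu^s$ generates the trajectory $g_sw^s+o(1)$. Together with (8) and (9), this yields

$$(Fz)_s\in g_sw^s+\bigl(2^{-i-3}+7\bar\varepsilon+o(1)\bigr)\mathbb B,\qquad s\ge T.$$

If $i\le J-2$, then $g_s\le\frac12$, and convexity gives $g_sw^s+\frac12\mathbb B\subseteq\mathbb W$. If $i\ge J-1$, then $2^{-i-3}\le1/t$, and convexity gives $g_sw^s+18\kappa\bar\varepsilon\,\mathbb B\subseteq\mathbb W$. In both cases, (6b) holds for large $t$. ∎

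The admissible noise level and the margin factor $18\kappa$ depend only on $n$ and $R$. In particular, they do not depend on the numbers of inputs and outputs. This allows for more general control goals.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $\rho(A)<1$. Each of the following goals can be achieved with $w_t\in\mathbb W$ for all $t$.*

(a) *Given a periodic input whose periodic steady-state trajectory $w^p$ satisfies $w_t^p+18\kappa\bar\varepsilon\,\mathbb B\subseteq\mathbb W$ for all $t$, apply exactly this input after a finite time.*

(b) *Given a set $\mathbb T$ containing an unknown equilibrium $w^s$ with $w^s+19\kappa\bar\varepsilon\,\mathbb B\subseteq\mathbb W$, converge to an equilibrium within distance $3\bar\varepsilon$ of $\mathbb T$.*

*Proof.* (a) Lift the plant over one period and use the window norm. This leaves $n$, $R$, and $\bar\varepsilon$ unchanged, and Lemma 1 provides a new bound $\Gamma$. Theorem 1 applies to the lifted plant.

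(b) Let successive attempts use a sequence of inputs in which every rational vector occurs infinitely often. At checkpoints with $i\ge J$, require in addition that $\bar w$ is within $2\bar\varepsilon$ of $\mathbb T$. The proof of Theorem 1(i), (ii) is unaffected.

Some rational input has its equilibrium within $\bar\varepsilon/2$ of $w^s$. By the proof of Theorem 1(iii), a sufficiently late attempt with this input passes all tests. Hence some attempt never fails. Its limit is within $3\bar\varepsilon$ of $\mathbb T$ by (E1). ∎

**Remark 1.** Part (a) covers persistently exciting periodic inputs, so the experiment assumed in [1] can be run safely whenever its steady state has the stated margin. Part (b), with $\mathbb T=\mathbb R^m\times\{y^s\}$, covers output setpoints whose equilibrium input is unknown.

**Remark 2.** The noise may depend on the applied inputs in any way. Nonzero initial conditions, disturbances, and nonlinearities can therefore be included in $\varepsilon$ if their effect on the output is uniformly small. The set $\mathbb W$ must then be tightened by the size of this effect.

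### D. Random noise of arbitrary size

Assumption 3 is restrictive because bounded noise can hide a slow drift. Zero-mean noise cannot do so for long.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix any $\bar\varepsilon\in(0,\kappa^{-6}]$, $\varsigma>0$, and $\delta\in(0,1)$. Let $\varepsilon=\varepsilon'+\varepsilon''$, where $\|(0,\varepsilon'_t)\|\le\bar\varepsilon/(2\kappa)$, the process $\varepsilon''$ is adapted to a filtration $(\mathcal F_t)$, and each of its coordinates satisfies*

$$\mathbb E\bigl[e^{\lambda\varepsilon''_{t,k}}\mid\mathcal F_{t-1}\bigr]\le e^{\lambda^2\varsigma^2/2},\qquad\lambda\in\mathbb R.$$

*Then there are a starting time $t_0$ and estimates $\hat w$, obtained by convex optimization, such that all conclusions of Theorem 1 hold with probability at least $1-\delta$. Neither $t_0$ nor the estimator depends on the plant.*

*Proof.* We establish (E1) and (E2) for $T\ge t_0$ and for $q\ge t_0$ divisible by four. These are the only cases used by Algorithm 2.

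**(i). Noise bound.** For a scalar sequence $z$ and an interval $I$, define

$$|z|_I=\sup_{I'\subseteq I,\ \vartheta\in\mathbb R}\Bigl|\sum_{s\in I'}z_se^{\mathrm i\vartheta s}\Bigr|,$$

where $I'$ ranges over intervals. For vector sequences, take also the supremum over real linear functionals of norm at most one. With $\nu=\bar\varepsilon/\kappa$, consider the event

$$|\tilde w-w|_{[0,T)}\le\nu T\qquad\text{for all }T\ge t_0. \tag{10}$$

The part $\varepsilon'$ contributes at most $\nu T/2$. For a fixed coordinate, interval, and frequency, the sub-Gaussian tail bound shows that the sum for $\varepsilon''$ exceeds any fixed multiple of $T$ with probability exponentially small in $T$. By Bernstein's inequality, the supremum over $\vartheta$ is at most twice the maximum over a grid of $O(T)$ frequencies. Take a union bound over $O(pT^3)$ events and then sum over $T\ge t_0$. For sufficiently large $t_0\ge4(n+1)$, the event (10) has probability at least $1-\delta$. It implies (E2).

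**(ii). Estimator.** In the situation of (E1), let $r=n+1$ and $Q=\lfloor q/(4r)\rfloor\ge q/(8r)$. Let $\Phi$ be the compact convex set of real polynomials $\varphi$ of degree at most $q/4$ such that

$$\|1-\varphi\|_1\le2^r,\qquad|(\varphi*z)_s|\le\frac{2^r}Q\,|z|_{[s-q/4,s]}\quad\text{for all scalar }z\text{ and all }s.$$

Choose $\varphi\in\Phi$ to minimize $|(1-\varphi)*\tilde w|_{[3q/4,T)}$, and set $\hat w=\varphi*\tilde w$.

On $[q/2,T)$, the sequence $w$ is $r$-recurrent for some $\lambda_1,\dots,\lambda_r$. Define

$$\varphi^\circ(\zeta)=1-\prod_{i=1}^r\bigl(1-\psi(\lambda_i\zeta)\bigr),\qquad\psi(\zeta)=\frac{\zeta+\dots+\zeta^Q}Q.$$

By the maximum principle, $|\sum_{j=1}^Q\lambda_i^jz_{s-j}|\le|z|_{[s-Q,s]}$. Expanding $\varphi^\circ$ as in (3) therefore shows that $\varphi^\circ\in\Phi$.

The polynomial $1-\varphi^\circ$ is a multiple of the recurrence polynomial, so $(1-\varphi^\circ)*w=0$ on $[3q/4,T)$. The optimal value is thus at most $2^r\nu T$. It follows that $e=(1-\varphi)*w$ satisfies $|e|_{[3q/4,T)}\le2^{r+1}\nu T$.

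On $[3q/4,T)$, the sequence $e$ obeys the same recurrence as $w$. Hence $e_s=(\varphi^\circ*e)_s$ for $s\in[q,T)$. Since $\hat w-w=\varphi*(\tilde w-w)-e$, we obtain

$$\|\hat w_s-w_s\|\le(2^r+2^{2r+1})\frac{\nu T}Q\le4^{r+1}\,8r(2n+1)\,\nu\le\bar\varepsilon.$$

This is (E1). ∎

If $\varepsilon'=0$, then $\bar\varepsilon$ is a free design parameter. The required constraint margin can then be made arbitrarily small at any noise size $\varsigma$.

## V. Necessity of the assumptions

In this section, a *controller* is any deterministic causal map from past measurements to inputs, with no limit on memory or computation. It is *safe* for a class of plants if $w_t\in\mathbb W$ for all $t$, all plants in the class, and all noise sequences bounded by $\bar\varepsilon>0$. It *moves* if it applies a nonzero input in at least one of these closed loops.

**Theorem 3.**

(i) *Let $m=p=1$, $\|(u,y)\|=\max\{|u|,|y|\}$, $\mathbb W=[-1,R]\times[-R,R]\subset\mathbb R^2$, and $\Gamma=2$. Fix any finite record of the plant $y=u$. Suppose a controller is safe for all asymptotically stable plants that satisfy Assumption 1 and reproduce this record within $\bar\varepsilon$. If it achieves $u_t\to R/2$ for the plant $y=u$ with zero noise, then*

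$$\bar\varepsilon\le R^2\Bigl(\frac4{nR}\Bigr)^n. \tag{11}$$

(ii) *Let $m=1$, $p=2$, and $\mathbb W=\mathbb B=\{|u|\le1,\ \|y\|_2\le1\}$. Let $n\ge2k+4$ with $k\ge1$. If a controller is safe for all asymptotically stable plants satisfying Assumption 1 and moves, then*

$$\bar\varepsilon\le\sqrt{2\pi}\,(1+\pi k)\,5^{-k/2}.$$

(iii) *Suppose Assumption 2 holds, and replace $\rho(A)\le1$ in Assumption 1 by $\rho(A)\le\bar\rho$ for any $\bar\rho>1$. Then no controller that is safe for the resulting class moves, however small $\bar\varepsilon>0$ is.*

*Proof.* **(i). Holding a setpoint.** Let $u^\circ$ be the input produced for the plant $y=u$ with zero noise. Let $\Sigma$ be the filter $(1-\zeta)^{-n}$. Its coefficients are nonnegative, and the first $j+1$ of them sum to $\binom{j+n}n$. Since $u_s^\circ\to R/2$,

$$\max_{s\le t}|(\Sigma u^\circ)_s|=(1+o(1))\frac{Rt^n}{2\,n!}\qquad(t\to\infty).$$

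Fix $\eta\in(0,1)$ and consider

$$y=u+\gamma_t\Sigma u,\qquad\gamma_t=\frac{2\eta\bar\varepsilon\,n!}{Rt^n}.$$

For large $t$, this plant satisfies the gain bound and reproduces the record within $\bar\varepsilon$. Noise of size less than $\bar\varepsilon$ can cancel its second term up to time $t$. The controller then applies $u^\circ$ on $[0,t]$.

Let $\tau=1+nR/4$. For every continuation with values between $-1$ and $R$,

$$\gamma_t(\Sigma u)_{\lfloor\tau t\rfloor}\ge\eta\bar\varepsilon\Bigl(\tau^n-\bigl(1+\tfrac2R\bigr)(\tau-1)^n\Bigr)+o(1)\ge\frac{2\eta\bar\varepsilon}R\Bigl(\frac{nR}4\Bigr)^n+o(1).$$

The last step uses $(\tau/(\tau-1))^n\ge1+4/R$. If (11) fails, we can choose $\eta$ and $t$ such that the right-hand side exceeds $2R$. Then $y_{\lfloor\tau t\rfloor}>R$.

All inequalities needed for this violation are strict and involve bounded inputs on a finite horizon. They remain true if $\Sigma$ is replaced by $(1-\mu\zeta)^{-n}$ with $\mu<1$ close to one. This contradicts safety.

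**(ii). Applying any input.** Before the first nonzero input, the measurements are pure noise and can be produced by every plant. Take measurements that lead to a nonzero input and continue them by zeros. Let $u\neq0$ be the resulting input sequence. It is bounded, by safety for the zero plant. Any plant whose response to $u$ is bounded by $\bar\varepsilon$ on $[0,t]$ can force the controller to apply $u$ on $[0,t]$.

Identify the output space with $\mathbb C$. For $r\in[\frac12,1)$ and $\mu\in(0,1]$, define

$$b(\zeta)=\Bigl(\frac{\zeta-r^2}{1-r^2\zeta}\Bigr)^k,\qquad f(\zeta)=\frac{(1-r^2\zeta)^k}{r^k(1-\mu\zeta)^{k+2}},\qquad g=bf.$$

For $|\lambda|=1$, write $g_\lambda(\zeta)=g(\lambda\zeta)$, and likewise for $b$ and $f$. If $\mu<1$, then $\gamma g_\lambda$ is an asymptotically stable real plant of order at most $2k+4$. It satisfies the gain bound for $0<\gamma\le\gamma_0$, where $\gamma_0$ is independent of $r,\mu,\lambda$.

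Hardy's inequality [18] states that $\sum_{j\ge0}|h_j|/(j+1)\le\pi\|h\|_{H^1}$ for $h\in H^1$, with normalized measure on the circle. The Blaschke product $b$ has $\|b'\|_{H^1}=k$, so its coefficients have absolute sum at most $1+\pi k$. Since $|b|=1$ on the circle, convolution with $b_\lambda$ is inverted on bounded sequences by its conjugate time reversal, which has the same $\ell_1$-norm.

In any closed loop with the plant $\gamma g_\lambda$ and input $u'$, safety therefore implies $|\gamma(f_\lambda*u')_t|\le1+\pi k$. Choose the largest $\gamma\le\gamma_0$ for which the response to $u$ is bounded by $\bar\varepsilon$ on $[0,t]$. Then $u'=u$ can be forced on $[0,t]$, and

$$|(f_\lambda*u)_t|\le(1+\pi k)\Bigl(\frac1{\gamma_0}+\frac1{\bar\varepsilon}\max_{s\le t}|(g_\lambda*u)_s|\Bigr). \tag{12}$$

By continuity, (12) also holds for $\mu=1$, which we now fix.

Let $\|z\|_r^2=\sum_tr^{2t}|z_t|^2$. Since $\max_{s\le t}|z_s|\le\sum_{s\le t}|z_s-\lambda z_{s-1}|$, the running maximum of $z$ has $r$-norm at most $\|(1-\lambda\zeta)z\|_r/(1-r)$. For any of our filters $h$, Parseval's identity shows that the mean of $\|h_\lambda*u\|_r^2$ over $\lambda$ equals $\|h\|_r^2\|u\|_r^2$. Finally, $|\zeta-r^2|=r|1-\zeta|$ on $|\zeta|=r$, so $\|(1-\zeta)g\|_r^2=1/(1-r^2)$.

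Taking $r$-norms in (12), followed by the root mean square over $\lambda$, gives

$$(1-r)\sqrt{1-r^2}\,\|f\|_r\le(1+\pi k)\Bigl(\frac{1-r}{\gamma_0\|u\|_r}+\frac1{\bar\varepsilon}\Bigr).$$

As $r\to1$, the right-hand side tends to $(1+\pi k)/\bar\varepsilon$. On the left, use Parseval's identity and substitute $\zeta=re^{\mathrm i(1-r)\xi}$. The square of the left-hand side has lower limit at least

$$\frac1\pi\int_{-1}^1\Bigl(\frac{9+\xi^2}{1+\xi^2}\Bigr)^k\frac{d\xi}{(1+\xi^2)^2}\ge\frac{5^k}{2\pi}.$$

This proves (ii).

**(iii). Unstable poles.** Suppose a safe controller moves. Construct $u$ as in part (ii), and let $v$ be a nonzero component of $u$. Let $\bar v$ bound this input component on $\mathbb W$. The function $\sum_sv_s\zeta^s$ is analytic and not identically zero in the unit disc. Hence there is a real $\lambda\in(1,\bar\rho]$ with $\sum_sv_s\lambda^{-s}\ne0$.

The solution of $x_{t+1}=\lambda x_t+v_t$ is then unbounded. Choose $t$ with $|x_t|>\bar v/(\lambda-1)$. Take the output to be a nonzero multiple of $x$, so small that the gain bound holds and the response can be hidden on $[0,t]$. From time $t$ on, $|x|-\bar v/(\lambda-1)$ grows by at least the factor $\lambda$ per step, for every admissible input. The output thus leaves every bounded set, which contradicts safety. ∎

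For $n\ge8$, the right-hand side of (11) is at most $(nR)^{-n/4}$. Theorem 1 solves the problem in Theorem 3(i), without using the record, whenever $\bar\varepsilon\le(9nR)^{-24(n+1)}$. The supremal noise level $\bar\varepsilon^*$ at which this problem is solvable therefore satisfies

$$\log(1/\bar\varepsilon^*)=\Theta\bigl(n\log(nR)\bigr).$$

**Remark 3.** For nominal prediction, a rough upper bound on the order is as good as the exact order [1]. For guaranteed constraint satisfaction under bounded noise, it is not. In Theorem 3(i), the recorded plant is static, and the entire loss comes from modes that the order bound permits and no finite record excludes.

## VI. Conclusion

We showed that an unknown stable linear system can be steered from rest to a setpoint with sufficient constraint margin, under hard input and output constraints and without prior data. Bounds on the order, on the first Markov parameters, and on the noise suffice, provided that the noise is below an explicit level. For deterministic controllers and worst-case constraint sets, this level has the optimal order on a logarithmic scale, and offline data do not improve that order. For zero-mean sub-Gaussian noise, no smallness condition is needed if a small failure probability is accepted.

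Several questions remain open. We have not determined the best constant in the exponent or the shortest possible transient. For poles on the unit circle, we proved constraint satisfaction but not convergence. Finally, Theorem 3(iii) shows that unstable plants require additional prior knowledge, and the weakest form of such knowledge is unknown.
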